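# The Discrepancy of Exact Black-Box Generators for T-concave Densities

Claude

*Autonomous unpublished manuscript*

Inversion passes the equidistribution of uniform random numbers on to the generated variates without loss, but it needs the distribution function. We determine how much an exact generator must lose, for the worst input, if it can only evaluate an unnormalized univariate T-concave density and its derivative, starting from a given envelope and squeeze. The answer depends on which moment $p$ of the number of evaluations is to be bounded, and it changes at $p=2$. For $1\le p<2$ we give a generator that takes exactly one uniform number per variate and maps every set of $k$-tuples of star discrepancy $\delta$ to a set of discrepancy $O(\delta(\log\log 1/\delta)^k)$. No such generator with one uniform number has a better order. For $p>2$ the optimal order is $\delta^{2p/(3p-2)}$, up to an arbitrarily small change in the exponent. This holds for every $k$ and every fixed number of uniform numbers per variate.

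Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

Additional Key Words and Phrases: ratio of uniforms, T-concave, universal method, discrepancy, quasi-Monte Carlo, lower bounds

## 1. INTRODUCTION

Black-box generators such as transformed density rejection [Gilks and Wild 1992; Hörmann 1995] sample exactly from a density that is known only through evaluations. Their correctness presupposes ideal uniform numbers. In a simulation they are fed with pseudo-random or quasi-random numbers, and one wants to know whether the good distribution of these numbers survives.

For rejection methods much of it can be lost. Combined with a linear congruential generator of modulus $M$, the ratio-of-uniforms method leaves a gap whose probability is of order $M^{-1/2}$ [Hörmann 1994]. For every set of driver points in the unit square there is a concave density for which the $n$ accepted points have discrepancy at least $c\,n^{-2/3}$ [Zhu and Dick 2014]. This order is attained for smooth densities with non-vanishing curvature [Zhu and Dick 2017]. Owen [2026, §9.1] surveys the resulting difficulties. Approximate inversion [Hlawka and Mück 1972; Derflinger, Hörmann, and Leydold 2010] avoids them, but it is not exact, and its table has to grow with the accuracy required.

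Leydold [1999] proposed a compromise, which rests on the following facts. We call $g$ *T-concave* if $-1/\sqrt g$ is concave. All log-concave functions are T-concave.

THEOREM 1 (KINDERMAN AND MONAHAN 1977; LEYDOLD 1999). *Let $g$ be positive and integrable on an interval, and zero elsewhere. The map $(v,w)\mapsto(v/w,w^2)$ has Jacobian 2 and takes*
$$\mathcal A_g=\{(v,w):0<w\le\sqrt{g(v/w)}\}$$
*onto the region below the graph of $g$. The set $\mathcal A_g$ is convex if and only if $g$ is T-concave on that interval.*

His algorithm `arou` encloses $\mathcal A_g$ between two polygons. It uses inversion in the inner polygon and rejection in the small remainder. He argued, with empirical support, that the variates therefore inherit the quality of the uniform generator. In this paper we ask to what extent *any* exact black-box generator can have this property.

A *generator* is a deterministic, Borel measurable procedure. It receives $u\in[0,1)^d$, the domain of $g$ and a pair of starting polygons (section 2). It evaluates $g$ and its right derivative at $N$ adaptively chosen points and returns a number $\Phi_g(u)$. The count $N$ includes any further set-up. The generator is *exact* if it halts for almost every $u$ and, for uniform $U$, $\Phi_g(U)$ has density $f=g/\int g$. It has *order $p$* if it is exact for all T-concave $g$ and $\mathrm E N^p$ is bounded over all $g$ with the same domain and starting polygons.

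We identify a finite multiset $P$ in a unit cube with its empirical measure. Its star discrepancy is $D(P)=\sup_B|P(B)-|B||$, where $B$ runs over the boxes anchored at the origin and $|B|$ is the volume. A generator turns $P\subset[0,1)^{dk}$ into a set of $k$-tuples of variates. With $F$ the distribution function of $f$, put
$$\Delta_{g,k}(\delta)=\sup_{D(P)\le\delta}\ \sup_{x\in\mathbb R^k}\Bigl|P\{\Phi_g(u_1)\le x_1,\dots,\Phi_g(u_k)\le x_k\}-\prod_i F(x_i)\Bigr|,$$
where $P$ runs over sets on which the generator halts. Inversion has $\Delta_{g,k}(\delta)\le\delta$. We prove the following.

—For $1\le p<2$ there is a generator of order $p$ with $d=1$ and
$$\Delta_{g,k}(\delta)\le\bigl(\log_{2/p}\ln(1/\delta)+C\bigr)^k\delta\qquad(\delta\le1/e).$$

—For $d=1$ the iterated logarithm is necessary. Every such generator of order $p$ loses a factor $(1-o(1))(\log_{3/p}\ln(1/\delta))^k$ on some concave density.

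—For $p\ge2$ and every $0<\alpha<2p/(3p-2)$ there is a generator of order $p$ with $d=1$ and $\Delta_{g,k}(\delta)=O(\delta^\alpha)$.

—For $p>2$ no generator of order $p$, with any fixed $d$, achieves an exponent above $2p/(3p-2)$ uniformly in $g$.

Thus exactness and bounded expected cost are compatible with almost the quality of inversion, but only if the number of evaluations has a heavy tail. If all its moments are bounded, the exponent cannot exceed $2/3$.

Section 2 describes the first generator and section 3 bounds its discrepancy. Section 4 treats higher moments. The lower bounds are proved in section 5, and section 6 discusses variants and the limits of the results.

## 2. THE METHOD

### Polygons

An evaluation at $x$ yields the boundary point $(x\sqrt{g(x)},\sqrt{g(x)})$ of $\mathcal A_g$ and a supporting line there, which we call the tangent. As in `arou`, the origin is the first and the last construction point, and its tangents are the two rays that bound the domain. The construction points span the squeeze $P^s$, and their tangents bound the envelope $P^e$.

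We assume that starting points are supplied for which $P^e$ is bounded and $|P^s|>0$. The rays through these points cut $P^e\setminus P^s$ into triangles $T_1,\dots,T_r$, one in each sector. Put
$$\omega=\sum_i|T_i|^{1/3},\qquad b=r^2|P^e|/|P^s|.$$
Hölder's inequality gives $\omega^3\le b\,|P^s|$.

### Splitting a triangle

To *split* a triangle $T$, we add the construction point on the ray from the origin that halves the area of $T$. One part of $T$ joins the squeeze, one part leaves the envelope, and two triangles $T'$ and $T''$ remain. The second inequality below is classical [Blaschke 1923].

LEMMA 1. *We have $|T'|,|T''|\le|T|/2$ and $|T'|^{1/3}+|T''|^{1/3}\le|T|^{1/3}$.*

PROOF. The new triangles lie in $T$ on different sides of the ray, which gives the first claim. Let $T$ have chord $\mathbf c\mathbf c'$ and apex $\mathbf m$. The new tangent meets the other two sides in points $\mathbf a=\mathbf c+\lambda(\mathbf m-\mathbf c)$ and $\mathbf a'=\mathbf m+\mu(\mathbf c'-\mathbf m)$. The new construction point is $\mathbf a+\nu(\mathbf a'-\mathbf a)$. Here $\lambda,\mu,\nu\in[0,1]$, and
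$$|T'|=\lambda\mu\nu\,|T|,\qquad |T''|=(1-\lambda)(1-\mu)(1-\nu)\,|T|.$$
Apply the inequality of arithmetic and geometric means to both products. □

The polygons of *level $j$* arise when triangles of area greater than $\omega^3 8^{-j}$ are split until none is left. By theorem 1 they correspond to functions $s_j\le g\le h_j$, where $s_j$ increases and $h_j$ decreases with $j$. Let $\varrho_j=1-\int s_j/\int h_j$. The next lemma gives the quadratic convergence familiar from sandwich algorithms [Rote 1992].

LEMMA 2. *Level $j$ is reached with at most $5\cdot2^j$ evaluations. It has at most $6b\,2^j$ triangles, of total area at most $b\,4^{-j}|P^s|$. In particular $\varrho_j\le b\,4^{-j}$. One triangle of level $j$ is refined to level $j+1$ with at most 7 evaluations.*

PROOF. By lemma 1, $\sum|T|^{1/3}\le\omega$ for every family of triangles in which none descends from another. For each $i\ge0$, the triangles with $2^i<8^j|T|/\omega^3\le2^{i+1}$ form such a family, so there are at most $2^{j-i/3}$ of them. Summing over $i$ gives at most $5\cdot 2^j$ splits, and hence at most $r+5\cdot2^j$ final triangles. These also form such a family, so their total area is at most $(\omega^38^{-j})^{2/3}\omega=\omega^34^{-j}$. Finally, three generations of splits divide all areas by at least 8. □

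### Sampling from layers

The functions $l_j=s_j/\int h_j$ increase with $j$, are bounded by $f$, and have integral $1-\varrho_j$. They therefore converge to $f$ almost everywhere, although $\int g$ is never computed.

Fix $1\le p<2$ and choose the levels
$$j_i=\lceil(2/p)^i\rceil+i,\qquad i=1,2,\dots\tag{1}$$
Define the *layers* $f_1=l_{j_1}$ and $f_i=l_{j_i}-l_{j_{i-1}}$ for $i\ge2$. Put $t_0=0$ and $t_i=1-\varrho_{j_i}$. Then $f=\sum f_i$ almost everywhere, and $\int f_i=t_i-t_{i-1}$.

We sample this mixture by the composition method and reuse the uniform number, both standard devices [Devroye 1986]. What matters for the discrepancy is the rapid growth of the levels (1). Reversing every second layer improves the constant.

**Algorithm** `layer`

**Require:** function $g$, starting polygons, number $u\in[0,1)$

1: Refine to the levels $j_1,j_2,\dots$ until the first $i$ with $u<t_i$ is found.
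2: **if** $i$ is odd **then** $y\leftarrow u-t_{i-1}$ **else** $y\leftarrow t_i-u$.
3: **return** the smallest $X$ in the closed support of $f_i$ with $\int_{-\infty}^X f_i\ge y$.

Between construction points a squeeze has the form $(c_1x+c_2)^{-2}$. So step 3 consists of a table search and a quadratic equation. The tables may be kept for later calls without changing the output.

## 3. THE QUALITY OF THE VARIATES

THEOREM 2. *Let $1\le p<2$. Algorithm `layer` halts for every $u\in[0,1)$ and is exact. There is a constant $C$, depending only on $p$ and $b$, such that $\mathrm EN^p\le C$ and*
$$\Delta_{g,k}(\delta)\le\bigl(\log_{2/p}\ln(1/\delta)+C\bigr)^k\,\delta\qquad\text{for all }k\ge1,\ 0<\delta\le1/e.$$

PROOF. The algorithm halts because $t_i\to1$. It maps Lebesgue measure on $[t_{i-1},t_i)$ to $f_i(x)\,dx$, so it is exact. Level $j_{i+1}$ is needed with probability $\varrho_{j_i}$. By lemma 2,
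$$\mathrm EN^p\le 5^p2^{pj_1}+5^pb\sum_{i\ge1}2^{pj_{i+1}-2j_i}.$$
The series converges, since (1) gives $pj_{i+1}-2j_i\le2p-(2-p)i$.

Let $n\ge1$ be the first index with $b\,4^{-j_n}\le\delta$. Then $1-t_n\le\delta$ and $n\le\log_{2/p}\ln(1/\delta)+O(1)$. Put
$$S_x=\{u:\Phi_g(u)\le x\},\qquad S_x^-=S_x\cap[0,t_n),\qquad S_x^+=S_x\cup[t_n,1).$$
The set $S_x$ meets $[t_{i-1},t_i)$ in an initial segment for odd $i$ and in a final segment for even $i$. The segments of an even layer and the following odd layer join to one interval. Hence the indicators of $S_x^-$ and $S_x^+$ are signed sums of at most $n+3$ indicators of intervals anchored at 0.

The indicators of $\prod_iS_{x_i}^\pm$ are therefore signed sums of at most $(n+3)^k$ indicators of anchored boxes. These two products enclose $\prod_iS_{x_i}$, and their volumes differ from $\prod_iF(x_i)$ by at most $k\delta$. Consequently
$$\Delta_{g,k}(\delta)\le(n+3)^k\delta+k\delta\le(n+4)^k\delta.\qquad\square$$

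*Remark 1.* Every variate consumes one uniform number, so the overlapping $k$-tuples of the output are the images of those of the input. Any discrepancy bound for a uniform generator thus carries over. Take $p=1$. A full period $\{0,1/M,\dots,(M-1)/M\}$ gives variates of discrepancy at most $(\log_2\ln M+C)/M$, and no gap has more than twice this probability. The first $n$ points of a $k$-dimensional Halton sequence have star discrepancy $O((\ln n)^k/n)$ [Niederreiter 1992], and so give discrepancy $O((\ln n\,\ln\ln n)^k/n)$. The proof also allows a different density in each coordinate.

## 4. HIGHER MOMENTS

Algorithm `layer` occasionally refines the whole polygon. To bound higher moments we refine only a group of triangles at a time.

Fix $p\ge2$ and $0<\alpha<2p/(3p-2)$. The upper bound on $\alpha$ is equivalent to $(1-2/p)\alpha<2(1-\alpha)$. We can therefore choose $\gamma$ with
$$0<\gamma<2/p,\qquad(1-\gamma)\alpha<2(1-\alpha).\tag{2}$$
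A list of triangles of level $j$ is always divided into *groups* of $\lceil2^{\gamma j}\rceil$ triangles, with at most one smaller group. Intervals are always subdivided in proportion to the areas of the regions they represent. The initial level $J$ is fixed in the proof below.

**Algorithm** `group`

**Require:** function $g$, polygons of level $J$, number $u\in[0,1)$

1: Subdivide $[0,1)$ among the squeeze of level $J$ (an *accepting* interval) and the groups of level $J$.
2: **while** $u$ lies in the interval of a group, of level $j$ say, **do**
3: &emsp; Refine the triangles of this group to level $j+1$.
4: &emsp; Subdivide its interval among the region added to the squeeze (*accepting*), the region cut from the envelope (*rejecting*), and the groups formed from its new triangles.
5: **if** $u$ lies in a rejecting interval **then** stretch it to $[0,1)$, transform $u$ accordingly, and go to step 1.
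6: **return** the quantile of $v/w$, for $(v,w)$ uniform in the accepted region, at the relative position of $u$ in its interval.

THEOREM 3. *Let $p\ge2$ and $0<\alpha<2p/(3p-2)$. For a suitable $J=J(p,\alpha,b)$, algorithm `group` has order $p$, and*
$$\Delta_{g,k}(\delta)\le3\cdot6^k\,\delta^\alpha\qquad\text{for all }k\ge1,\ \delta>0.$$

PROOF. Call one pass through steps 1–5 a round. By lemma 2, a round reaches a group of level $j$ with probability at most $b\,4^{-j}$. So it ends almost surely, and the accepted regions partition $\mathcal A_g$ up to a null set. After a rejection, $u$ is again uniform. The algorithm is thus rejection from the envelope of level $J$, and it is exact by theorem 1.

Let $K_j$ be the number of groups of level $j$ in the complete subdivision for one round. Every group has at most one incomplete successor. Hence $K_j\le K_{j-1}+6b\,2^{(1-\gamma)j}$, where $K_{J-1}=1$. It follows that $K_j\le C\,2^{(1-\gamma)j}$, with $C$ depending only on $b$ and $\gamma$.

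The groups of level $j$ produce at most $2K_j$ accepting and rejecting intervals, of total length at most $b\,4^{-j}$. By Hölder's inequality these intervals satisfy
$$\sum|I|^{1-\alpha}\le(2K_j)^\alpha(b\,4^{-j})^{1-\alpha}.$$
By (2) we can choose $J$ so that the sum of these bounds over $j\ge J$ is at most $1/2$. Within one round, $\sum|I|^{1-\alpha}$ is then at most $1/2$ over the rejecting intervals and at most $3/2$ over the accepting ones. Each rejecting interval contains a scaled copy of the whole subdivision. Thus $[0,1)$ splits, up to a null set, into intervals on which $\Phi_g$ is monotone, and these satisfy
$$\sum|I|^{1-\alpha}\le\tfrac32\sum_{i\ge0}2^{-i}=3.$$

The $k$-fold products $Q$ of these intervals have $\sum|Q|^{1-\alpha}\le3^k$. At most $3^k\delta^{\alpha-1}$ of them have volume greater than $\delta$. Call these large. The rest of the cube has volume at most $3^k\delta^\alpha$.

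Let $D(P)\le\delta$, so that $P$ errs by at most $2^k\delta$ on any box. The set $\{\Phi_g(u_i)\le x_i\text{ for all }i\}$ meets each large box in a box, and these contribute an error of at most $6^k\delta^\alpha$. On the rest of the cube, both the volume and the mass of $P$ are at most $(3^k+6^k)\delta^\alpha$. This proves the bound on $\Delta_{g,k}$.

A round whose last group has level $j$ uses $O(2^{\gamma j})$ evaluations. As $\gamma p<2$, the cost of a round has bounded $p$-th moment. Round $i$ takes place with probability at most $2^{1-i}$, and its input is then uniform. The set-up costs at most $5\cdot2^J$ evaluations. Minkowski's inequality now bounds $\mathrm EN^p$. □

## 5. LOWER BOUNDS

### Test densities

As in lower bounds for quadrature [Bakhvalov 1959], we hide small bumps in the density. Let $\psi(t)=t^2(1-t)^2/2$ on $[0,1]$ and $\psi=0$ elsewhere. Take disjoint intervals $(a_i,a_i+w_i)\subset(1,2)$ and coefficients $\xi_i\in[0,1]$. The corresponding *test density* is
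$$g(x)=1-\tfrac12(x-1)_+^2+\sum_i\xi_i\,w_i^2\,\psi\Bigl(\frac{x-a_i}{w_i}\Bigr),\qquad0<x<2.$$
It is continuously differentiable, and concave because $\psi''\le1$. In particular it is T-concave, and $1/2\le g\le1$. With $Z=\int g$ we have
$$Z=\frac{11}6+\frac1{60}\sum_i\xi_iw_i^3\le2,\qquad F(x)=\frac xZ\quad(0\le x\le1).\tag{3}$$

The starting points $1/2$ and $1$ give the same polygons for all test densities. A generator of order $p$ therefore satisfies $\mathrm EN^p\le C_0$ for all of them. An evaluation *inspects* at most one coefficient, namely that of the interval in which it falls. Changing coefficients that a run does not inspect leaves the run unchanged.

### Moments above two

THEOREM 4. *Let $p>2$ and $d\ge1$. For every generator of order $p$ with $d$ uniform numbers per variate there is $c>0$ such that, for all $k$ and all small $\delta$,*
$$\sup_g\Delta_{g,k}(\delta)\ge c\,\Bigl(\frac{\delta}{\ln^{2d+1}(1/\delta)}\Bigr)^{2p/(3p-2)}.$$
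*The supremum is over the test densities.*

The idea is that small discrepancy forces the set $\{\Phi_g\le1\}$ to have a short approximate description. A few runs of the generator can then be made to fix this set, and with it $Z$. The first step uses the duality between pseudo-randomness and one-sided approximation (see Bazzi [2009]). The second adapts the halving argument of learning theory [Littlestone 1988].

PROOF. Taking products with very evenly distributed point sets shows that $\Delta_{g,k}(\delta)\ge\Delta_{g,1}(\delta/2)$. So let $k=1$, and put $\varepsilon=\max\{\delta,\sup_g\Delta_{g,1}(\delta)\}\le1$.

Give a halting input $u$ the *color* 1 if $\Phi_g(u)\le1$ and the color 0 otherwise. Let $S_g^c$ be the set of inputs of color $c$, so that $|S^1_g|=1/Z$. Cut the cube into $m^d$ equal cells, where $m$ is the power of 2 in $[4d/\delta,8d/\delta)$. Put $L=(1+\log_2m)^d$. Constants $C$ depend only on $d$ and $C_0$.

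*Step 1. There is a family $\mathcal V$ of unions of cells, with $\ln\#\mathcal V\le C(\varepsilon/\delta)\ln^{2d+1}(1/\delta)$, such that every $S=S_g^c$ lies in some $V\in\mathcal V$ with $|V\setminus S|\le2\varepsilon$.*

Let $\nu$ be a probability vector on the cells with $|\nu(B)-|B||\le\delta/2$ for all anchored boxes $B$ of the grid. Place the mass of each cell on a halting input in that cell, chosen in $S$ whenever possible. The resulting measure has star discrepancy at most $\delta/2+d/m<\delta$. Approximating its weights by rationals, we find that the cells meeting $S$ have $\nu$-mass at most $|S|+\varepsilon$.

Maximizing this mass over $\nu$ is a finite linear program. Its dual yields a function $\varphi=\lambda_0+\sum_B\lambda_B1_B$ with
$$\varphi\ge1_S,\qquad\int\varphi+\frac\delta2\sum_B|\lambda_B|\le|S|+\varepsilon.$$
Hence $\int(\varphi-1_S)\le\varepsilon$, $\sum|\lambda_B|\le2\varepsilon/\delta$ and $|\lambda_0|\le2+2\varepsilon/\delta$. After adding $\lambda_0$ to the coefficient of the whole cube, we have $\sum|\lambda_B|\le6\varepsilon/\delta$.

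Index boxes and cells by their upper corners in $\{1,\dots,m\}^d$. On cell $y$ we have $\varphi=\sum_{z\ge y}\lambda_z$. For each $y$, fix a partition of $\{z\ge y\}$ into at most $L$ dyadic boxes $Q$. Then $\varphi$ on this cell is the sum of the corresponding numbers $\lambda(Q)=\sum_{z\in Q}\lambda_z$. Every $z$ lies in $L$ dyadic boxes, so $\sum_Q|\lambda(Q)|\le6L\varepsilon/\delta$.

Round every $\lambda(Q)$ towards zero to a multiple of $1/(4L)$. This turns $\varphi$ into a function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le1/4$. The set $V=\{\tilde\varphi\ge3/4\}$ contains $S$. Since $\varphi\ge1/2$ on $V$, we get $|V\setminus S|\le2\varepsilon$. Moreover $V$ is determined by an integer vector with at most $(2m)^d$ entries and $\ell_1$-norm at most $24L^2\varepsilon/\delta$. There are at most $(2(2m)^d+1)^{24L^2\varepsilon/\delta}$ such vectors. This completes step 1.

*Step 2.* Choose $R=C(\varepsilon/\delta)\ln^{2d+1}(1/\delta)\ge1$ such that $(4/3)^R\ge(\#\mathcal V)^2$. Put $\tau=\varepsilon^{-1/p}$ and $M=\lceil2\tau R\rceil$. Consider the test densities with $M$ intervals of length $1/M$ and $\xi\in\{0,1\}^M$.

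To each $\xi$ attach a pair $(V^0,V^1)$ given by step 1. We say that the pair *excludes* color $c$ at $u$ if $u\notin V^c$. It excludes some color everywhere outside $V^0\cap V^1$, a set of volume at most $4\varepsilon$.

We freeze coefficients successively, starting with none. At each stage let $\mathcal W$ be the set of distinct pairs attached to the vectors $\xi$ that agree with the frozen values. Call $u$ *clear* if at least half of the pairs in $\mathcal W$ exclude some color at $u$. By Markov's inequality, the inputs that are not clear have volume at most $8\varepsilon$. For clear $u$, fix a color $e(u)$, constant on cells, that at least a quarter of the pairs exclude.

Suppose that for some remaining $\xi$ and some clear $u$ the generator halts within $\tau$ evaluations with color $e(u)$. Then freeze the coefficients inspected by this run at their values in $\xi$. All vectors that now remain give $u$ the color $e(u)$. So $\mathcal W$ loses at least a quarter of its members, and it stays non-empty. This can happen at most $R$ times.

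When the process stops, at least $M/2$ coefficients are free. For each remaining $\xi$, every clear input that needs at most $\tau$ evaluations has color $1-e(u)$. The inputs that need more have volume at most $C_0\tau^{-p}=C_0\varepsilon$. Hence $1/Z$ varies by at most $2(8+C_0)\varepsilon$ over the remaining $\xi$.

On the other hand, by (3), switching all free coefficients from 0 to 1 changes $1/Z$ by at least $M^{-2}/480$. Therefore
$$\varepsilon^{-1/2}\le CM\le C'\,\varepsilon^{1-1/p}\,\delta^{-1}\ln^{2d+1}(1/\delta).$$
Solving for $\varepsilon$ gives the asserted bound. For small $\delta$ this bound exceeds $\delta$, because $p>2$. So it holds for $\sup_g\Delta_{g,1}(\delta)$ itself. □

### The iterated logarithm

Now let $d=1$. We say that $S\subset[0,1)$ *alternates $K$ times at scale $\sigma$* if there are sets $A_0,\dots,A_K$ of measure $\sigma$, each to the left of the next, which lie alternately in $S$ and in its complement. As before, $S_x=\{u:\Phi_g(u)\le x\}$.

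LEMMA 3. *If some $S_x$ of an exact generator alternates $K\ge1$ times at scale $\sigma$, then $\Delta_{g,k}(\delta)\ge K^k\delta$ for all $\delta\le(\sigma/2)^k$.*

PROOF. Let $\varphi=\sigma^{-1}\sum_i(-1)^ic_i1_{A_i}$, where $c_0=c_K=1$ and all other $c_i$ equal 2. Then $|\varphi|\le2/\sigma$, $\int_0^1\varphi=0$, $|\int_0^t\varphi|\le1$ for all $t$, and $|\int_{S_x}\varphi|=K$. For $0<\delta'<\delta$, the function $1+\delta'\prod_i\varphi(u_i)$ is thus a probability density of star discrepancy at most $\delta'$. The mass it gives to $S_x^k$ differs from $F(x)^k$ by $\delta'K^k$. Take for $P$ a large independent sample from this density, apply the Glivenko–Cantelli theorem and the law of large numbers, and let $\delta'\to\delta$. □

LEMMA 4. *If $S$ alternates at most $K$ times at scale $\sigma\le1/2$, then there is a finite union of intervals $S^*$ with at most $K$ endpoints in $(0,1)$ and $|S\triangle S^*|\le(K+2)\sigma$.*

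PROOF. Regard $S$ and its complement as two colors and scan $[0,1)$ from the left. Phase 0 ends when one color has accumulated measure $\sigma$. Call this color $c_0$. Phase $i\ge1$ ends when the color $c_i$ opposite to $c_{i-1}$ has accumulated measure $\sigma$ within that phase. At most $K+1$ phases are completed. Paint phase 0 with $c_0$ and phase $i\ge1$ with $c_{i-1}$. This alters measure at most $\sigma$ in each of at most $K+2$ phases, and leaves at most $K$ changes of color. □

THEOREM 5. *Let $1\le p<2$. For every generator of order $p$ with one uniform number per variate there is a test density $g$ such that, for every $k$,*
$$\liminf_{\delta\to0}\frac{\Delta_{g,k}(\delta)}{\delta\,\bigl(\log_{3/p}\ln(1/\delta)\bigr)^k}\ge1.$$

The proof shows that the graph of $\Phi_g$ crosses a typical height with slopes of many different magnitudes. Flat crossings are computed too cheaply to reflect $Z$ accurately, and very steep ones carry too little mass to correct the error.

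PROOF. Divide $(1,2)$ into zones of length $1/(j(j+1))$, $j\ge1$. Divide zone $j$ into $2^j$ equal intervals. Let $g$ be the random test density with independent uniform coefficients on all these intervals.

Fix $q>3/p$ and put $G_i=2^{q^i}$. For large $n$ let $m=m_n=\lceil G_{n+1}\rceil$. Let $\kappa_n(g)$ be the largest number of alternations at scale $m^{-2}$ of a set $S_x$, $0\le x\le1$. We shall show that, almost surely,
$$\kappa_n(g)\ge n-\sqrt n-1\quad\text{for all large }n.\tag{4}$$
Given $k$ and $\delta$, the largest $n$ with $\delta\le(2m_n^2)^{-k}$ is $\log_q\ln(1/\delta)-O(1)$. So (4) and lemma 3 give the theorem with base $q$, for almost every $g$. Letting $q$ decrease to $3/p$ along a sequence then finishes the proof.

*Edges.* Let $\theta$ and $x$ be uniform on $(0,1)$, independent of each other and of $g$. Put
$$u_t=(t-1+\theta)/m,\qquad y_t=\min\{\Phi_g(u_t),1\}\quad(1\le t\le m),\qquad y_{m+1}=1.$$
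Almost surely all these runs halt and all $y_t$ lie in $[0,1]$. *Edge $t$*, for $1\le t\le m$, has *slope* $m|y_{t+1}-y_t|$. It *crosses* $x$ if exactly one of $y_t,y_{t+1}$ is at most $x$. The *runs* of the edge are those that compute $y_t$ and $y_{t+1}$. Summation by parts gives
$$A_g(x):=\#\{t\le m:y_t\le x\}=\sum_{t=1}^mt\,\bigl(1_{\{y_t\le x\}}-1_{\{y_{t+1}\le x\}}\bigr).\tag{5}$$
Only crossing edges contribute to this sum, each with a sign that does not depend on $x$.

Fix $g$ with $\kappa_n(g)\le n$, fix $x$, and apply lemma 4 to $S_x$. The expected number of points $u_t$ in $S_x\triangle S_x^*$ is at most $(n+2)/m$. If there are none, then
$$\text{at most }\kappa_n(g)+1\text{ edges cross }x,\qquad|A_g(x)-mx/Z|\le n+2.\tag{6}$$
Each such point adds at most two crossing edges, so the expected number of crossing edges is $O(n)$. Integration over $x$ shows that the sum of all slopes has expectation $O(nm)$.

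*One range of slopes.* Fix an integer $i$ with $\sqrt n\le i\le n$. Call an edge *flat* if its slope is at most $G_i$, *steep* if its slope exceeds $G_{i+1}$, and *medium* otherwise. Call $(g,x)$ *deficient* if $\kappa_n(g)\le n$ and no medium edge crosses $x$. Let $\pi_i$ be the probability of this event. We claim that $\pi_i\le n^{-3}$ for large $n$.

Put
$$H=G_i^{(q-3/p)/13},\qquad\tau=(G_iH)^{1/p},$$
and choose $j$ with $\tau H\le2^j<2\tau H$. Uniformly in $i$, the number $H$ grows faster than every power of $n$. Also $H\le m$, and $j(j+1)\le H$ for large $n$. The intervals in zone $j$ thus have length $w\ge1/(2\tau H^2)$.

Divide $(0,1)$ into $\lceil mH/G_{i+1}\rceil$ equal windows. Their length $\ell$ satisfies
$$G_{i+1}/(2mH)\le\ell\le G_{i+1}/(mH).$$
Draw $x'$ uniformly from the window of $x$. Obtain $g'$ from $g$ by choosing one coefficient $\xi$ of zone $j$ uniformly at random and replacing it by an independent copy $\xi'$.

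Condition on $\theta$, the window, the chosen index and all other coefficients. Then $\xi,\xi',x,x'$ are independent. Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality, give
$$\Pr\{(g,x),(g,x'),(g',x),(g',x')\text{ are all deficient}\}\ge\pi_i^4.\tag{7}$$
From the event in (7) we remove the following cases. Each has probability $O(n/H)$.

(a) Statement (6) fails for one of the four pairs. This was estimated above.

(b) For one of the four pairs, a run of a flat crossing edge needs more than $\tau$ evaluations. The expected number of edges with such a run is at most $2mC_0\tau^{-p}$, and a given flat edge crosses a uniform point with probability at most $G_i/m$.

(c) For $g$ or $g'$, a steep edge crosses exactly one of $x,x'$. On the event $\kappa_n\le n$ the expected number of steep edges is $O(nm/G_{i+1})$. One end value of the edge must lie in the window, which has probability at most $2\ell$.

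(d) Neither (a) nor (b) occurs, but for one of the four pairs a run of a flat crossing edge inspects the chosen coefficient. For one pair these runs inspect at most $2(n+1)\tau$ coefficients. The chosen index is independent of that pair and $\theta$, and it has $2^j\ge\tau H$ possible values.

(e) We have $|x-x'|\le\ell/H$ or $|\xi-\xi'|\le1/H$.

Suppose that all four pairs are deficient and none of (a)–(e) occurs. By (5), the steep edges cancel in $A_g(x)-A_g(x')$, and only flat edges contribute. The same holds for $g'$. A flat edge of $g$ that crosses $x$ or $x'$ has the same end values under $g'$, and conversely. Hence
$$A_g(x)-A_g(x')=A_{g'}(x)-A_{g'}(x').$$
With $Z'=\int g'$, (6) now gives $m\,|x-x'|\,|1/Z-1/Z'|\le4(n+2)$. But by (3), and since $\tau^3\le G_i^{3/p}H^3$,
$$m\,|x-x'|\,\Bigl|\frac1Z-\frac1{Z'}\Bigr|\ge\frac{m\ell}H\cdot\frac{w^3}{240H}\ge\frac{G_i^{\,q-3/p}}{3840\,H^{12}}=\frac H{3840}.$$
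This is a contradiction for large $n$. Thus $\pi_i^4=O(n/H)$, which proves the claim.

*Conclusion.* The ranges $(G_i,G_{i+1}]$ are disjoint. If $\kappa_n(g)\le n$ and $(g,x)$ is deficient for no $i\in[\sqrt n,n]$, then at least $n-\sqrt n$ edges cross $x$. Comparison with (6) yields
$$\Pr\{\kappa_n(g)<n-\sqrt n-1\}\le n^{-2}+(n+2)/m_n.$$
The right side is summable, and (4) follows from the Borel–Cantelli lemma. □

## 6. POSSIBLE VARIANTS

### Closeness to inversion

Adding a constant to all levels (1) changes only the constant in theorem 2, and makes $\varrho=\varrho_{j_1}$ as small as desired. On $[0,1-\varrho)$ algorithm `layer` is increasing, and its output $X$ satisfies
$$0\le F(X)-u=\int_{-\infty}^X(f-l_{j_1})\le\varrho.$$
So it keeps the closeness to inversion that recommends `arou` for variance reduction. In addition, simulations with common random numbers stay synchronized.

### Other classes of densities

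The proof of theorem 2 needs only nested hats and squeezes with $\varrho_j=O(2^{-aj})$ after $O(2^j)$ evaluations, and the ability to invert the layers. Whenever these are available and $1\le p<a$, the theorem holds with $a/p$ in place of $2/p$.

### Limits of the results

The lower bounds concern one fixed map $\Phi_g$, an unknown normalization constant, and the worst input of a given discrepancy. A particular uniform generator may do better. Procedures whose output depends on earlier calls, or which draw an unbounded number of fresh uniform numbers per variate, are not covered.

We have not determined the best base of the iterated logarithm, which lies between $2/p$ and $3/p$. Nor do we know whether theorem 5 extends to $d\ge2$. At $p=2$, theorem 3 gives every exponent below 1, but the exact order remains open.
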